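# Learning and Sketching Submodular Functions: Coverage Functions Give the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular objectives in machine learning are often estimated from data and modeled by weighted coverage functions. We determine, up to logarithmic factors, how much is lost by doing so. For monotone submodular functions on $n$ elements, the best factor achievable by learning from samples, by a polynomial-size sketch, or by a coverage function has been known only to lie between $\tilde\Omega(n^{1/3})$ and $O(\sqrt n)$. We prove that the exponent is $1/3$ in all three cases. Every such function has a polynomial-size $O(n^{1/3})$-sketch and is within $O(n^{1/3}\log n)$ of a weighted coverage function. It can also be PMAC-learned within $O(n^{1/3})$ in polynomial time, under any distribution. This answers a question of Balcan and Harvey (2011). The main tool is a comparison inequality: if one distribution over sets does at least as well as another on every coverage function, then it loses only a factor $\tilde O(n^{1/3})$ on every monotone submodular function.

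## 1 Introduction

Weighted coverage functions are among the most convenient submodular functions. They describe influence in networks and facility location, they can be compressed almost without loss, and their multilinear extension has an explicit concave relaxation. Karimi, Lucic, Hassani and Krause [13] use this relaxation to maximize them by stochastic gradient ascent. Their motivation is that an exact oracle for the objective is often unavailable, and the objective must be inferred from data.

For general monotone submodular objectives, optimization is now well understood when the function can be evaluated on sets of our choice. The ratio $1-1/e-\varepsilon$ is attainable with stochastic evaluations [14], and with nearly linearly many exact ones [15]. The modeling question has remained open. *How accurately can an arbitrary monotone submodular function be replaced by a coverage function, or by any short description? How accurately can such a description be learned from observed values?*

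Two results frame this question. Goemans, Harvey, Iwata and Mirrokni [11] showed that every such function is within $\sqrt n$ of the square root of an additive function. Balcan and Harvey [3] turned this into an $O(\sqrt n)$ learning algorithm, proved a lower bound of $\tilde\Omega(n^{1/3})$, and asked for the gap to be closed. The same gap appears for sketching [1, 8] and for approximation by coverage functions [9]. For the larger classes of XOS and subadditive functions, the exponent $1/2$ is tight [1, 2]. To our knowledge, no exponent below $1/2$ was known for any of the three problems, even for matroid rank functions.

We show that the lower bound has the right exponent. Coverage functions are therefore, in the worst case and up to logarithms, as accurate as any polynomial-size representation.

**Our contributions.** We (i) prove a comparison inequality between distributions over sets, (ii) use it to fit coverage functions to arbitrary submodular data in polynomial time, and (iii) derive the upper bounds below. The lower bounds use the construction of [3], with the logarithms tracked.

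| Problem | Previous upper bound | This paper | Lower bound |
|---|---|---|---|
| Distribution-free PMAC learning | $O(\sqrt n)$ | $O(n^{1/3})$ | $\Omega((n/\log n)^{1/3})$ |
| Polynomial-size sketch | $O(\sqrt n)$ | $O(n^{1/3})$ | $\Omega((n/\log n)^{1/3})$ |
| One coverage function | $O(\sqrt n)$ | $O(n^{1/3}\log n)$ | $\Omega((n/\log n)^{1/3})$ |

## 2 Background and problem formulation

Fix a set $V$ with $|V|=n$. Let $\mathcal F$ be the class of monotone submodular functions $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$. The normalization is harmless, since lowering $f(\emptyset)$ to zero preserves both properties. Every $f\in\mathcal F$ is subadditive, and its marginal gain $f(x\mid S)=f(S\cup\{x\})-f(S)$ is nonincreasing in $S$. For a vector $y$ we write $y(S)=\sum_{x\in S}y_x$. A maximum over the empty set is zero.

For $T\subseteq V$, let $u_T(S)=1$ if $S\cap T\ne\emptyset$, and $u_T(S)=0$ otherwise. A *weighted coverage function* (WCF) is a sum $g=\sum_T w_Tu_T$ with $w_T\ge0$. We use the standard inequality behind the concave relaxation in [13, Lemma 1]: for $y\in[0,1]^V$,

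$$
(1-1/e)\min\{1,y(S)\}\ \le\ 1-\prod_{x\in S}(1-y_x)\ \le\ \min\{1,y(S)\}. \tag{1}
$$

Throughout,

$$
\rho=\lceil n^{1/3}\rceil,\qquad \alpha=400\rho,\qquad \Lambda=2+\lceil\log_2 n\rceil,\qquad K=1000n^2 .
$$

**Problem formulation.** A function $h$ *approximates $f$ within $\kappa$ at $S$* if $h(S)\le f(S)\le\kappa h(S)$. A *$\kappa$-sketch* of $f$ is a description of a function that does so at every $S$.

In the *PMAC model* [3], a learner sees pairs $(S_i,f(S_i))$, with the $S_i$ drawn independently from an unknown distribution $\mathcal D$. It learns within $\kappa$ if, with probability at least $1-\delta$, its output approximates $f$ within $\kappa$ on a family of sets of $\mathcal D$-probability at least $1-\varepsilon$.

**Further related work.** Coverage functions themselves have polynomial-size $(1+\varepsilon)$-sketches [1]. Under product distributions, much better factors are known for submodular functions [3, 10].

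Two barriers delimit our results. Approximating $f$ *everywhere* with polynomially many value queries requires a factor $\Omega(\sqrt n/\log n)$ [11]. Our global sketches therefore cannot be found with few value queries, although our learner is efficient. Also, learnability from samples does not imply that a function can be optimized from samples [4], and we make no such claim.

We use several standard techniques. The ellipsoid method produces a combination of basic objects from a dual bound, as in Carr and Vempala [7]. Coverage functions are sparsified by sampling, as in [1]. Generalization follows from Occam's razor [6]. Lemma 3 is a chain-rule argument of the kind used in correlation rounding [5]. The new ingredient is Theorem 4.

## 3 Approximation by Coverage Functions

By linear programming duality, approximating $f$ by a WCF amounts to comparing two measures on sets. Let $\lambda=(\lambda_A)$ be a nonnegative measure and $\mu=(\mu_B)$ a probability distribution on $2^V$. Algorithms receive them as lists of sets with rational weights. Write $\lambda(f)=\sum_A\lambda_Af(A)$. Call $T$ a *witness* if

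$$
\lambda(u_T)<\mu(u_T).
$$

We want to show that, when there is no witness, $f(B)=O(n^{1/3})\,\lambda(f)$ for a typical $B\sim\mu$.

**Where the exponent comes from.** The following calculation is only a guide to the proof. Suppose both measures are distributions on sets of size $d$, with all marginals $d/n$, and $f\le1$ on the support of $\lambda$. Suppose that $A\sim\lambda$ and $B\sim\mu$ share about $s$ elements whenever they meet.

The set $B$ is fractionally covered by about $d/s$ sets from $\lambda$, so $f(B)\lesssim d/s$.

For a second bound, pay $t$ for the union $U$ of $t$ samples from $\lambda$. A set from $\mu$ meets $A$ with probability about $d^2/(ns)$. As there is no witness, $U$ meets $A$ in at least about $td^2/(ns)$ independent places. Since $f(A)\le 1$, a typical element then has marginal gain at most $ns/(td^2)$ given $U$. Hence $f(B)\lesssim t+ns/(td)$, which is about $\sqrt{ns/d}$ for the best $t$.

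The smaller of $d/s$ and $\sqrt{ns/d}$ is at most $n^{1/3}$. The second bound uses diminishing returns, which XOS functions lack.

**Three tools.** In general, set sizes, marginals and intersections are all irregular. The first lemma replaces cardinality by a weight that balances them. Proofs of the three lemmas are in Appendix A.

**Lemma 1.** *In polynomial time one can find $y\in(0,1]^V$ such that, with*

$$
p_x=\sum_{B\ni x}\frac{\mu_B}{\max\{1,y(B)\}},
$$

*the family $\mathcal R=\{B:y(B)<1\}$ has $\mu$-probability at least $1/2$, and $y_xp_x\ge 1/(4n)$ whenever $y_x<1$.*

The second lemma says that, unless there is a witness, $\lambda$ can supply the elements with half of any mass that $\mu$ can supply.

**Lemma 2.** *Let $y\in(0,1]^V$ and $z\in\mathbb R_+^V$ be rational vectors with*

$$
z(T)\le\sum_B\mu_B\min\{1,y(B\cap T)\}\qquad\text{for all }T\subseteq V.
$$

*In polynomial time one can find either a witness or vectors $a_A\in\mathbb R_+^V$, one for each $A$ in the support of $\lambda$, such that $a_A$ vanishes outside $A$ and*

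$$
a_A(x)\le y_x,\qquad a_A(V)\le1,\qquad \sum_A\lambda_Aa_A=z/2 .
$$

The third lemma bounds the gains that remain after conditioning on a random union.

**Lemma 3.** *Let each set $A$ arrive according to an independent Poisson process of rate $\lambda_A$. Let $U_t$ be the union of the sets that arrive by time $t>0$. For $f\in\mathcal F$, put $\Delta_x=\mathbb E f(x\mid U_t)$. Then $\mathbb E f(U_t)\le t\lambda(f)$, and for every $A\subseteq V$,*

$$
\sum_{A'}\lambda_{A'}\max_{x\in A\cap A'}\Delta_x\ \le\ \frac{f(A)}t .
$$

**The comparison inequality.** Together the lemmas give the following result, proved in Appendix B. Its algorithm never evaluates $f$, which is what allows a learner to use it.

**Theorem 4.** *A deterministic polynomial-time algorithm, given $\lambda$ and $\mu$, returns either a witness or a family $\mathcal R$ of $\mu$-probability at least $1/2$ such that*

$$
\sum_{B\in\mathcal R}\mu_Bf(B)\ \le\ 10\rho\,\lambda(f)\qquad\text{for every }f\in\mathcal F. \tag{2}
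$$

**Fitting coverage functions to data.** To allow inexact values, let the data be triples $(S_i,\ell_i,c_i)$, $i=1,\dots,m$, with rational bounds $0\le\ell_i\le f(S_i)\le c_i$. Algorithm 1 builds one WCF for each scale of values. Theorem 4 supplies the separation oracle for Step 2(b).

---

**Algorithm 1: Fitting by coverage functions**

1. Let $\mathcal V=\{2^{\lfloor\log_2\ell_i\rfloor}:\ell_i>0\}$.
2. For each $v\in\mathcal V$:
   - (a) Obtain $W$ from $V$ by deleting the elements of every $S_i$ with $c_i<v/(2n)$.
   - (b) Find a WCF $g^\circ=\sum_{\emptyset\ne T\subseteq W}w_Tu_T$ such that $\sum_Tw_T\le v$, $\ g^\circ(S_i)\le c_i$ for all $i$, and $g^\circ(S_i)\ge v/(50\rho)$ whenever $\ell_i\ge v$.
   - (c) Draw $T_1,\dots,T_K$ independently, each equal to $T$ with probability $w_T/v$ and to $\emptyset$ with the remaining probability. Set $g_v=\frac{v}{2K}\sum_{j=1}^K u_{T_j}$.
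   - (d) Repeat (c) until $g_v(S_i)\le c_i$ for all $i$, and $g_v(S_i)\ge v/(200\rho)$ whenever $\ell_i\ge v$.
3. Return $h=\max_v g_v$ and the WCF $g=\Lambda^{-1}\sum_v g_v$.

---

**Theorem 5.** *If some $f\in\mathcal F$ satisfies $\ell_i\le f(S_i)\le c_i$ for all $i$, then Algorithm 1 can be implemented in expected polynomial time. Its output satisfies, for all $i$,*

$$
\frac{\ell_i}{\alpha}\le h(S_i)\le c_i,\qquad \frac{\ell_i}{\alpha\Lambda}\le g(S_i)\le c_i .
$$

The proof is in Appendix C.

**Time complexity.** Each separation call consists of at most $m+2$ maximum-flow computations and elementary arithmetic. Step 2(c) is run at most twice per scale in expectation. We have not optimized constants or polynomial degrees.

**Comparison to the lower bound.** The next statement is the construction of Balcan and Harvey [3] with explicit parameters. Appendix D gives a short proof.

**Proposition 6.** *Let $N\ge1$ and $L\ge2$ be integers, let $b=\lceil\log_2(4N)\rceil$, and suppose $16bL(L+1)^2\le n$. There are sets $A_1,\dots,A_N\subseteq V$ such that, for every $I\subseteq[N]$, some matroid rank function $f_I\le bL$ has $f_I(A_i)=2b$ for $i\in I$ and $f_I(A_i)=bL$ for $i\notin I$.*

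## 4 Applications

We apply Theorem 5 to three kinds of data: all sets, random sets, and random sets with noisy values. Proofs are in Appendix E.

**Sketching and coverage approximation.**

**Theorem 7.** *Every $f\in\mathcal F$ has an $O(n^{1/3})$-sketch consisting of $O(n\log n)$ powers of two and $O(n^4\log n)$ further bits. There is also a WCF $g$ with $O(n^3\log n)$ terms such that*

$$
g(S)\le f(S)\le O(n^{1/3}\log n)\,g(S)\qquad\text{for all }S\subseteq V.
$$

*Conversely, polynomial-size sketches, and WCFs with any number of terms, need a factor $\Omega((n/\log n)^{1/3})$ in the worst case.*

**Learning from samples.**

**Theorem 8.** *The class $\mathcal F$ is PMAC-learnable within $O(n^{1/3})$ under every distribution, in expected polynomial time, from $O((n^4\log n+\log(1/\delta))/\varepsilon)$ samples. With factor $O(n^{1/3}\log n)$, the hypothesis can be a WCF. Every learner using polynomially many samples needs a factor $\Omega((n/\log n)^{1/3})$ for $\varepsilon=\delta=1/10$.*

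The lower bounds use only matroid rank functions. The exponent is therefore $1/3$ for every class between these and $\mathcal F$, including gross substitutes valuations.

**Stochastic objectives.** In the model of [13], $f=\mathbb E_\gamma[f_\gamma]$, and only sampled functions $f_\gamma$ can be evaluated.

**Corollary 9.** *Let $f=\mathbb E_\gamma[f_\gamma]\in\mathcal F$ with $0\le f_\gamma\le H$, and let $0<\eta\le H$. From $\mathrm{poly}(n,1/\varepsilon,H/\eta,\log(1/\delta))$ samples of $S\sim\mathcal D$ and of $\gamma$, one can efficiently compute $h$ such that, with probability at least $1-\delta$,*

$$
\Pr_{S\sim\mathcal D}\big[\,h(S)-\eta\le f(S)\le\alpha h(S)+\eta\,\big]\ge1-\varepsilon .
$$

*The same holds for a WCF, with $\alpha\Lambda$ in place of $\alpha$.*

**Concave relaxations.** Let $F(\xi)$ be the multilinear extension of $f\in\mathcal F$, that is, the expected value of $f$ on a set containing each $x$ independently with probability $\xi_x$. Take $g=\sum_Tw_Tu_T$ from Theorem 7 and put $\bar G(\xi)=\sum_Tw_T\min\{1,\xi(T)\}$. By (1),

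$$
(1-1/e)\,\bar G\ \le\ F\ \le\ O(n^{1/3}\log n)\,\bar G\qquad\text{on }[0,1]^V .
$$

Any approximation of $F$ restricts to a sketch of $f$ on the vertices of the cube. Relaxations of the form used in [13] thus have the best possible worst-case exponent among all relaxations with polynomial-size descriptions.

Only logarithmic gaps remain. They are $(\log n)^{1/3}$ for learning and sketching, and $(\log n)^{4/3}$ for a single WCF.

## References

[1] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

[2] M.-F. Balcan, F. Constantin, S. Iwata, and L. Wang. Learning valuation functions. *COLT*, 2012.

[3] M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. *STOC*, 2011. Journal version: Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.*, 2018.

[4] E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. *STOC*, 2017.

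[5] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.

[7] R. Carr and S. Vempala. Randomized metarounding. *Random Struct. Algorithms*, 2002.

[8] K. Cohavi and S. Dobzinski. Faster and simpler sketches of valuation functions. *ACM Trans. Algorithms*, 2017.

[9] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[10] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.*, 2016.

[11] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

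[13] M. R. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: the case of coverage functions. *NIPS*, 2017.

[14] A. Mokhtari, H. Hassani, and A. Karbasi. Conditional gradient method for stochastic submodular maximization: closing the gap. *AISTATS*, 2018.

[15] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

## A Proof of Lemmas 1, 2 and 3

### A.1 Lemma 1

Start with $y_x=1/(2n)$ for all $x$. While some $x$ has $y_x<1$ and $y_xp_x<1/(4n)$, replace $y_x$ by $\min\{1,2y_x\}$ and recompute $p$. This stops after at most $n\lceil\log_2 2n\rceil$ updates, and the second claim then holds.

Initially $y_xp_x\le1/(2n)$ for all $x$. Increasing $y$ cannot increase any coordinate of $p$, so every update preserves these inequalities. Consequently

$$
\Pr_{B\sim\mu}[y(B)\ge1]\ \le\ \sum_B\mu_B\min\{1,y(B)\}\ =\ \sum_xy_xp_x\ \le\ \tfrac12 . \qquad\square
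$$

### A.2 Lemma 2

Build a network with the following arcs:

- from the source to each $A$ in the support of $\lambda$, with capacity $\lambda_A$;
- from $A$ to each $x\in A$, with capacity $\lambda_Ay_x$;
- from each $x$ to the sink, with capacity $z_x/2$.

If a maximum flow has value $z(V)/2$, let $a_A(x)$ be the flow from $A$ to $x$ divided by $\lambda_A$. These vectors have the required properties.

Otherwise, let $T$ be the set of elements on the sink side of a minimum cut. The capacity of this cut is less than $z(V)/2$ and at least $z(V\setminus T)/2+\sum_A\lambda_A\min\{1,y(A\cap T)\}$. Hence

$$
\sum_A\lambda_A\min\{1,y(A\cap T)\}\ <\ \frac{z(T)}2\ \le\ \frac12\sum_B\mu_B\min\{1,y(B\cap T)\}.
$$

Form $T'\subseteq T$ by keeping each $x$ independently with probability $y_x$. By (1) and $1-1/e>1/2$,

$$
\mathbb E\big[\lambda(u_{T'})-\mu(u_{T'})\big]<0 .
$$

This expectation is an efficiently computable multilinear function of the inclusion probabilities. Round them to $0$ or $1$ one at a time without increasing it. The resulting set is a witness. $\square$

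### A.3 Lemma 3

The set $A$ arrives by time $t$ with probability at most $t\lambda_A$. Subadditivity gives $\mathbb Ef(U_t)\le t\lambda(f)$.

The process $U_s$ jumps to $U_s\cup A'$ at rate $\lambda_{A'}$. Therefore

$$
\frac{d}{ds}\,\mathbb Ef(A\cap U_s)=\sum_{A'}\lambda_{A'}\,\mathbb E\big[f(A\cap(U_s\cup A'))-f(A\cap U_s)\big].
$$

Let $s\le t$ and $x\in A\cap A'$. By monotonicity, the bracket is at least $f(x\mid A\cap U_s)$. This is at least $f(x\mid U_t)$, because $A\cap U_s\subseteq U_t$. So the derivative is at least $\sum_{A'}\lambda_{A'}\max_{x\in A\cap A'}\Delta_x$ throughout $[0,t]$. Integrate and use $f(A\cap U_t)\le f(A)$. $\square$

## B Proof of Theorem 4

Set $r=2\rho$ and $t=4\rho$. The sets $A,A'$ range over the support of $\lambda$, and $B$ over the support of $\mu$. If any application of Lemma 2 finds a witness, the algorithm returns it. We assume that none does.

### B.1 The algorithm

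Compute $y$, $p$ and $\mathcal R$ by Lemma 1. Every element $x$ of a set in $\mathcal R$ has $y_x<1$. By Lemma 1 and the definition of $p$, such an element satisfies

$$
y_xp_x\ge\frac1{4n},\qquad \sum_{B\in\mathcal R:\ x\in B}\mu_B\le p_x . \tag{3}
$$

*First transfer.* The vector $z_x=y_xp_x$ satisfies

$$
z(T)=\sum_B\mu_B\frac{y(B\cap T)}{\max\{1,y(B)\}}\le\sum_B\mu_B\min\{1,y(B\cap T)\}.
$$

Lemma 2 gives vectors $a_A$, supported on $A$, with

$$
a_A(x)\le y_x,\qquad a_A(V)\le1,\qquad \sum_A\lambda_Aa_A(x)=\frac{y_xp_x}2 . \tag{4}
$$

*Splitting each intersection.* For each $A$ and each $B\in\mathcal R$, define

$$
\tau(A,B)=r\sum_{x\in B}\frac{a_A(x)}{p_x},\qquad X(A,B)=\Big\{x\in A\cap B:\ \frac1{p_x}>\tau(A,B)\Big\}.
$$

By (3) and (4),

$$
\sum_{B\in\mathcal R}\mu_B\,\tau(A,B)\le r\,a_A(V)\le r . \tag{5}
$$

We also have

$$
a_A(X(A,B))\le 1/r . \tag{6}
$$

Indeed, if $\tau(A,B)=0$ then $a_A(B)=0$. Otherwise, $\tau(A,B)\,a_A(X(A,B))\le\sum_{x\in B}a_A(x)/p_x=\tau(A,B)/r$.

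*Second transfer.* For each $A$, define a vector supported on $A$ by

$$
z_A(x)=r\,a_A(x)\sum_{B\in\mathcal R:\ x\in X(A,B)}\mu_B .
$$

By (6) and $X(A,B)\subseteq B$,

$$
z_A(T)=\sum_{B\in\mathcal R}\mu_B\,r\,a_A\big(X(A,B)\cap T\big)\le\mu(u_T).
$$

This is the hypothesis of Lemma 2 with the all-ones vector in place of $y$. We obtain nonnegative vectors $b_{A,A'}$ with

$$
b_{A,A'}(V)\le1,\qquad \sum_{A'}\lambda_{A'}b_{A,A'}=z_A/2 . \tag{7}
$$

Each $b_{A,A'}$ is supported on $A'$, and hence by (7) on $A\cap A'$. The algorithm returns $\mathcal R$.

### B.2 The inequality

Fix $f\in\mathcal F$, and take $U_t$ and $\Delta$ from Lemma 3. By (7) and that lemma,

$$
\sum_xz_A(x)\Delta_x\ \le\ 2\sum_{A'}\lambda_{A'}\max_{x\in A\cap A'}\Delta_x\ \le\ \frac{2f(A)}t . \tag{8}
$$

Let $\varphi(S)=\mathbb E[f(S\cup U_t)-f(U_t)]$. Then $\varphi\in\mathcal F$, $\ \varphi\le f$, and $\varphi(\{x\})=\Delta_x$. By monotonicity and Lemma 3,

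$$
f(B)\le t\lambda(f)+\varphi(B). \tag{9}
$$

Fix $B\in\mathcal R$ and order its elements arbitrarily. Let $\beta_x$ be the marginal gain of $x$ under $\varphi$, given the preceding elements of $B$. Then $\beta(B)=\varphi(B)$, and submodularity gives

$$
0\le\beta_x\le\Delta_x,\qquad \beta(A\cap B)\le\varphi(A\cap B)\le f(A).
$$

The last identity in (4) lets us write

$$
\varphi(B)=2\sum_A\lambda_A\sum_{x\in A\cap B}\beta_x\,\frac{a_A(x)}{y_xp_x}.
$$

For $x\in(A\cap B)\setminus X(A,B)$, the fraction is at most $1/p_x\le\tau(A,B)$, by (4). For $x\in X(A,B)$, it is at most $4n\,a_A(x)$, by (3). Thus

$$
\varphi(B)\le2\sum_A\lambda_A\Big(\tau(A,B)f(A)+4n\sum_{x\in X(A,B)}a_A(x)\Delta_x\Big).
$$

Multiply by $\mu_B$ and sum over $B\in\mathcal R$. Using (5), the definition of $z_A$, and (8),

$$
\sum_{B\in\mathcal R}\mu_B\varphi(B)\ \le\ 2\sum_A\lambda_A\Big(rf(A)+\frac{4n}r\sum_xz_A(x)\Delta_x\Big)\ \le\ \Big(2r+\frac{16n}{rt}\Big)\lambda(f).
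$$

Together with (9) and $n\le\rho^3$, this gives

$$
\sum_{B\in\mathcal R}\mu_Bf(B)\le\Big(t+2r+\frac{16n}{rt}\Big)\lambda(f)\le(4\rho+4\rho+2\rho)\,\lambda(f). \qquad\square
$$

## C Proof of Theorem 5

**Step 2(b).** Fix $v\in\mathcal V$, and let $f'=\min\{f,v\}\in\mathcal F$. Put $A_i=S_i\cap W$ for $i\ge1$, together with $A_0=W$ and $c_0=v$. Then $f'(A_i)\le c_i$ for all $i\ge0$.

Let $P=\{i\ge1:\ell_i\ge v\}$, which is nonempty. Each deleted element lies in a set of value less than $v/(2n)$, so $f(V\setminus W)\le v/2$. Hence $f'(A_i)\ge v/2$ for $i\in P$.

Consider the linear program in variables $\theta$ and $w_T\ge0$, for $\emptyset\ne T\subseteq W$:

$$
\max\ \theta\quad\text{s.t.}\quad \sum_Tw_Tu_T(A_i)\le c_i\ \ (0\le i\le m),\qquad \sum_Tw_Tu_T(A_i)\ge\theta\ \ (i\in P).
$$

The constraint for $i=0$ says $\sum_Tw_T\le v$. So Step 2(b) asks for a solution with $\theta\ge v/(50\rho)$.

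The dual variables are a measure $\lambda$ on $(A_i)_{i\ge0}$ and a probability distribution $\mu$ on $(A_i)_{i\in P}$. The dual minimizes $\sum_i\lambda_ic_i$ subject to $\lambda(u_T)\ge\mu(u_T)$ for all $T$. Let $Q$ be the dual feasible region with the additional constraint $\sum_i\lambda_ic_i\le v/(50\rho)$.

For any rational point, we can find a violated constraint of $Q$ in polynomial time. First check nonnegativity, the normalization of $\mu$, and the additional constraint. If they hold, run the algorithm of Theorem 4. Inequality (2) for $f'$ would give

$$
v/4\ \le\ 10\rho\,\lambda(f')\ \le\ v/5,
$$

which is false. So the algorithm returns a witness $T$, and the constraint for $T\cap W$ is violated. In particular, $Q$ is empty.

We use the following standard consequence of the ellipsoid method [12, Chapter 6]. Given a polynomial-time separation algorithm for an infeasible system of rational inequalities, each of polynomial bit length, one can find an infeasible subsystem in polynomial time.

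Keep only the sets $T$ in such a subsystem. The restricted dual is feasible, since one may take $\lambda_0=1$, and its optimum exceeds $v/(50\rho)$. By duality, solving the restricted primal, which has polynomial size, completes Step 2(b).

**Steps 2(c) and 2(d).** Let $Z_i=\sum_j u_{T_j}(S_i)$. It is binomial with mean $Kg^\circ(S_i)/v$, and $g_v(S_i)=vZ_i/(2K)$. We distinguish three cases, using Chernoff bounds in the last two.

- If $c_i<v/(2n)$, then $S_i\cap W=\emptyset$ and $Z_i=0$.
- If $c_i\ge v/(2n)$, then $\Pr[Z_i>2Kc_i/v]\le e^{-Kc_i/(3v)}\le e^{-K/(6n)}$.
- If $\ell_i\ge v$, then $\Pr[Z_i<K/(100\rho)]\le e^{-K/(400\rho)}$.

Since $\rho\le n$, both probabilities are at most $e^{-2.5n}$. For each of the at most $2^n$ distinct sets, only its strongest upper and lower requirements matter. A trial therefore fails with probability at most $2^{n+1}e^{-2.5n}<1/2$.

**Step 3.** Clearly $h(S_i)\le c_i$. If $\ell_i>0$, some $v\in\mathcal V$ has $v\le\ell_i<2v$, and then $g_v(S_i)\ge\ell_i/(400\rho)$. This proves both lower bounds.

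For the upper bound on $g$, split the scales into three groups.

- Scales $v\le c_i$ contribute at most $c_i$ in total, because $g_v\le v/2$.
- At most $\lceil\log_22n\rceil$ scales lie in $(c_i,2nc_i]$, and each contributes at most $c_i$.
- Scales $v>2nc_i$ contribute zero, by Step 2(a).

Hence $\sum_vg_v(S_i)\le\Lambda c_i$. $\square$

## D Proof of Proposition 6

Put $d=b(L+1)$ and $q=16L(L+1)$, and identify $[d]\times[q]$ with a subset of $V$. Let $A_1,\dots,A_N$ be the graphs of independent uniformly random functions $[d]\to[q]$. Write $A(J)=\bigcup_{i\in J}A_i$.

Fix $J$ with $1\le|J|=j\le2L$, and reveal its $jd$ points one at a time. Given the past, each repeats an earlier point with probability at most $2L/q$. The probability of at least $jb$ repeats is at most

$$
\binom{jd}{jb}\Big(\frac{2L}q\Big)^{jb}\le\Big(\frac e8\Big)^{jb}\le(4N)^{-j}.
$$

The sum over all such $J$ is at most $1/3$. We may therefore fix the sets so that

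$$
|A(J)|\ge(d-b)|J|\qquad\text{whenever }|J|\le2L. \tag{10}
$$

Define

$$
\psi(S,J)=|S\cup A(J)|-(d-2b)|J|,\qquad f_I(S)=\min\Big\{bL,\ \min_{J\subseteq I,\ |J|\le L}\psi(S,J)\Big\}.
$$

By (10), $\psi(S,J)\ge b|J|$ for $|J|\le2L$. In particular $f_I(\emptyset)=0$. Adding one element increases $f_I$ by $0$ or $1$.

To check submodularity, take sets $S,S'$. If either has value $bL$, the inequality follows from monotonicity. Otherwise let $J,J'$ be their minimizers. As a function of the pair $(S,J)$, $\psi$ is a coverage function minus a modular function. So

$$
f_I(S)+f_I(S')\ge\psi(S\cup S',J\cup J')+\psi(S\cap S',J\cap J').
$$

The second term is at least $f_I(S\cap S')$. The first is at least $f_I(S\cup S')$: either $|J\cup J'|\le L$, or the term is at least $b|J\cup J'|>bL$. Thus $f_I$ is a matroid rank function.

Finally, let $|J|\le L$. If $i\notin J$, applying (10) to $J\cup\{i\}$ gives $\psi(A_i,J)\ge d-b=bL$. Also $\psi(A_i,\{i\})=2b$, and $\psi(A_i,J)\ge2b$ whenever $|J|\ge2$. These facts give the stated values. $\square$

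## E Proof of Theorems 7 and 8 and Corollary 9

### E.1 Upper bounds

Every value $f(S)$ lies between $M$ and $nM$, where $M=\max_{x\in S}f(\{x\})$. Hence

$$
\mathcal V_f=\{2^{\lfloor\log_2f(S)\rfloor}:f(S)>0\}
$$

has at most $n\Lambda$ members. Given $v$, the function $g_v$ is described by $nK$ bits.

*Theorem 7.* Apply Theorem 5 to all $2^n$ sets, with $\ell_i=c_i=f(S_i)$. The existence of the output does not require these values to be rational: by Theorem 4 the dual in Appendix C has value at least $v/(40\rho)$ at every rational feasible point, and so at every feasible point. The functions $h$ and $g$ have the stated accuracy and size.

*Theorem 8.* Run Algorithm 1 on the samples, with $\ell_i=c_i=f(S_i)$. Its output is determined by a tuple $(g_v)_{v\in\mathcal V_f}$, where unused scales have all $T_j=\emptyset$. The collection of possible tuples depends only on $f$ and has at most $2^{n^2\Lambda K}$ members.

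Call a tuple *bad* if, with probability more than $\varepsilon$ over $S\sim\mathcal D$, it violates $h(S)\le f(S)\le\alpha h(S)$ or $g(S)\le f(S)\le\alpha\Lambda g(S)$. A fixed bad tuple satisfies these inequalities on all $m$ samples with probability at most $e^{-\varepsilon m}$. By Theorem 5, the output always satisfies them on the samples. A union bound shows that $m\ge(n^2\Lambda K+\ln(1/\delta))/\varepsilon$ suffices.

*Corollary 9.* Draw $m$ sets. Estimate each $f(S_i)$ by an average $\hat f_i$ over $\lceil8H^2\eta^{-2}\ln(4m/\delta)\rceil$ samples of $\gamma$. By Hoeffding's inequality, all errors are at most $\eta/4$ with probability at least $1-\delta/2$.

Put $c_i=\hat f_i+\eta/4$. Put $\ell_i=\hat f_i-\eta/4$ if this is at least $\eta/2$, and $\ell_i=0$ otherwise. On the event above,

$$
f(S_i)-\eta\le\ell_i\le f(S_i)\le c_i\le f(S_i)+\eta .
$$

Run Algorithm 1, stopping if a separation call fails, which can happen only outside this event. All scales lie in $(\eta/4,H]$, so there are at most $3+\log_2(H/\eta)$ possible scales. The preceding union bound, with confidence $\delta/2$ and the inequalities of the corollary, completes the proof.

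### E.2 Lower bounds

For $N$ polynomial in $n$, Proposition 6 allows $L=\Theta((n/\log n)^{1/3})$. No single number approximates both $2b$ and $bL$ within a factor smaller than $L/2$.

*Sketches.* With a factor below $L/2$, the $2^N$ functions $f_I$ need distinct sketches, so some sketch has at least $N$ bits. Choose $N$ larger than the permitted size.

*Learning.* Let $N$ be at least twice the number of samples. Let $\mathcal D$ be uniform on $A_1,\dots,A_N$, and choose $I$ uniformly at random. A fresh set is unseen with probability at least $1/2$. Its value is then equally likely to be $2b$ or $bL$, independently of the learner's observations. With a factor below $L/2$, the expected error is at least $1/4$. A learner with $\varepsilon=\delta=1/10$ has expected error at most $1/5$.

*Coverage functions.* Take $N=n^3$, and suppose every $f_I$ has a WCF $g=\sum_{T\ne\emptyset}w_Tu_T$ with $g\le f_I\le(L/4)g$. Then $\sum_Tw_T=g(V)\le bL$.

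Draw a random set equal to $T$ with probability $w_T/(bL)$, and empty otherwise. It meets $A_i$ with probability at most $2/L$ if $i\in I$, and at least $4/L$ if $i\notin I$. By Hoeffding's inequality and a union bound, some list of $\lceil L^2\ln(2N)\rceil$ draws estimates all $N$ of these probabilities with error less than $1/L$.

That list determines $I$ and takes $n\lceil L^2\ln(2N)\rceil$ bits. For large $n$ this is less than $N$, although there are $2^N$ choices of $I$. This contradiction completes the proof. $\square$
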